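# Submodular Maximization under a Supermodular Constraint: A Short Proof of the Greedy Guarantees

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider the greedy algorithm that maximizes a monotone submodular function under a supermodular budget by repeatedly taking the best ratio of marginal gain to marginal cost. Srivastava and Teng proved that, for a cost of curvature $\gamma$, it attains a $1-e^{-(1-\gamma)}$ fraction of the optimum and spends at most $\frac{2-\gamma}{1-\gamma}$ times the budget. We give a short, self-contained proof. One inequality about pairs of feasible sets yields both bounds and removes the case analysis of the original argument. It also shows that the second alternative in their overflow characterization always holds. As a by-product, for an objective of curvature $c$ we improve their factor to $(1-e^{-c(1-\gamma)})/c$, which is tight for this algorithm.

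## 1 Introduction

Greedy selection is the standard tool for maximizing a submodular function under a budget. When costs are additive, its analysis takes a few lines: each unit of spending closes a fixed share of the gap to the optimum, so the gap decays exponentially.

When costs are supermodular, each selection can make the remaining elements more expensive. Srivastava and Teng [10] introduced a curvature parameter that limits this effect and proved a bicriteria guarantee in terms of it. We show that their theorem needs very little beyond the additive analysis.

### 1.1 Algorithmic Characterizations

Let $V$ be a finite set and $\theta>0$ a budget. The problem is

$$\max_{S\subseteq V} f(S)\quad\text{subject to}\quad g(S)\le\theta,$$

where $f$ is submodular, $g$ is supermodular, and both are monotone and vanish on $\varnothing$. Let $S^*$ be an optimal set, and write $g(T\mid S)=g(S\cup T)-g(S)$. The curvature of $g$ is defined in [10] as

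$$\gamma=1-\min_{g(T)\ge g(S)}\frac{g(T)}{g(T\mid S)}. \tag{1}$$

The main theorem of [10], Theorem 3.1 there, says that the greedy output has value at least $(1-e^{-(1-\gamma)})f(S^*)$ and cost at most $\frac{2-\gamma}{1-\gamma}\theta$. We reprove it as Theorem 3.1 below. The same proof gives the following.

**Theorem 1.1 (Greedy Value at Overflow).** *If the greedy algorithm stops at step $k$ with $g(S_k)=\beta\theta$, where $\beta>1$, then*

$$f(S_k)\ge\bigl(1-e^{-\beta(1-\gamma)}\bigr)f(S^*).$$

Theorem 1.2 of [10] asserts that either this inequality holds or $f(S_{k-1})\ge(1-e^{-(1-\gamma)})f(S^*)$. Theorem 1.1 shows that no alternative is needed.

The complications in [10] come from the side condition $g(T)\ge g(S)$ in (1). The recurrence derived there is valid only while the greedy set costs no more than $S^*$. The run must therefore be split at the moment it passes $g(S^*)$, and the cost of the last step needs two further cases.

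We observe that the side condition disappears when marginal costs are compared with the budget: *adding any feasible set to any other costs at most $\theta/(1-\gamma)$, whichever of the two is cheaper.* Applied to the last greedy element, this is the cost bound. Applied to $S^*$, it gives a recurrence valid for the whole run.

### 1.2 Supermodular Constraints in Machine Learning

The applications in [10] include selecting language-model agents for a debate and placing sensors that must coordinate. In both, each selected pair incurs a charge, so the cost grows quadratically. The model case $g(S)=|S|^2$ has $\gamma\le 2/3$, while its element-wise curvature in the sense of [1] tends to $1$ as $|V|$ grows. It therefore matters that a proof assume only (1), as ours does.

### 1.3 Approximation Results in Similar Problems

The factor $1-1/e$ for a cardinality constraint is due to Nemhauser, Wolsey and Fisher [9]. The ratio rule for additive costs was analyzed by Wolsey [12], Khuller, Moss and Naor [7], and Sviridenko [11]. Our last step, which multiplies the factors by which the gap shrinks, is their argument. See [2, Proposition 7] for a recent short account and [6] for bicriteria versions. Replacing a ratio by a weighted difference, as we also do, is a standard device in fractional programming [5].

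For non-additive costs, Ye, Liu, Chi and Gupta [13] obtain exponential bounds of a similar form under an element-wise curvature assumption. The closest work is [10], which contains the only earlier proof under (1) that we know of. The comparison of the greedy ratio with $f(S^*\mid S)/g(S^*\mid S)$ appears there, and we rederive it.

For objectives of curvature $c$, Conforti and Cornuéjols [4] proved the factor $(1-e^{-c})/c$ under a cardinality constraint. Klimm and Knaack [8] carried this analysis over to additive costs.

## 2 Background

For a set function $h$, write $h(T\mid S)=h(S\cup T)-h(S)$, and identify an element with its singleton. The function is *submodular* if $h(u\mid B)\le h(u\mid A)$ whenever $A\subseteq B$ and $u\notin B$. It is *supermodular* if $-h$ is submodular. A set $S$ is *feasible* if $g(S)\le\theta$.

We assume $\gamma<1$ and use (1) in the form

$$g(T\mid S)\le\frac{g(T)}{1-\gamma}\qquad\text{whenever } g(S)\le g(T). \tag{2}$$

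Two more parameters appear only in the extensions. They are the element-wise curvature of $g$ [1] and the curvature of $f$ [4]:

$$\gamma'=1-\min_{v\notin S}\frac{g(v)}{g(v\mid S)},\qquad c=1-\min_{v\notin S}\frac{f(v\mid S)}{f(v)}.$$

All three minima omit fractions with denominator zero.

## 3 Methods and Analysis

### 3.1 Greedy Selection by Marginal Ratio

As in the proof in [10], we first delete every element $v$ with $g(v)>\theta$. No feasible set contains such an element, and (2) remains true after the deletion.

> **Algorithm 1** (greedy ratio algorithm [10]).
>
> 1. Set $S_0=\varnothing$ and $i=0$.
> 2. While $S_i\ne V$ and $g(S_i)<\theta$: choose $v_{i+1}\notin S_i$ maximizing $f(v_{i+1}\mid S_i)/g(v_{i+1}\mid S_i)$, set $S_{i+1}=S_i\cup\{v_{i+1}\}$, and increase $i$ by one.
> 3. Return the last set, $S_k$.

Let $a_i=f(v_i\mid S_{i-1})$ and $b_i=g(v_i\mid S_{i-1})$ be the gain and cost of step $i$. The greedy choice gives

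$$b_i\,f(u\mid S_{i-1})\le a_i\,g(u\mid S_{i-1})\qquad\text{for all }u\in V. \tag{3}$$

Ties may be broken arbitrarily. Zero marginal costs are allowed: (3) still holds if we read $0/0$ as $0$ and $x/0$ as $\infty$ for $x>0$.

### 3.2 Main Guarantees

The two bounds in (4) are the theorem of Srivastava and Teng. The proof also gives a bound at every step.

**Theorem 3.1 (Bicriteria Guarantee).** *The output of Algorithm 1 satisfies*

$$g(S_k)\le\frac{2-\gamma}{1-\gamma}\,\theta\qquad\text{and}\qquad f(S_k)\ge\bigl(1-e^{-(1-\gamma)}\bigr)f(S^*). \tag{4}$$

*Moreover, for every $j\le k$,*

$$f(S_j)\ge\bigl(1-e^{-(1-\gamma)g(S_j)/\theta}\bigr)f(S^*). \tag{5}$$

*Proof.* Put $L=\theta/(1-\gamma)$. Let $A,B$ be feasible, and let $X,Y$ be the same two sets ordered so that $g(X)\le g(Y)$. By (2),

$$g(B\mid A)\le g(A\cup B)-g(X)=g(Y\mid X)\le L. \tag{6}$$

Each step adds a feasible singleton to a feasible set. Hence $g(S_k)\le\theta+L=\frac{2-\gamma}{1-\gamma}\theta$.

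Now let $r_i=f(S^*)-f(S_i)$. The function $b_if-a_ig$ is submodular, and by (3) no single element increases it when added to $S_{i-1}$. By diminishing returns, no set does. Applying this to $S^*$ gives the middle inequality in

$$b_i\,r_{i-1}\le b_i\,f(S^*\mid S_{i-1})\le a_i\,g(S^*\mid S_{i-1})\le a_iL. \tag{7}$$

The first inequality is monotonicity of $f$, and the last is (6). Since $a_i=r_{i-1}-r_i$, we get $r_i\le(1-b_i/L)\,r_{i-1}$.

Inequality (5) is immediate if $r_j\le0$. Otherwise $r_0\ge\dots\ge r_j>0$, and $1-x\le e^{-x}$ gives

$$\frac{r_j}{f(S^*)}=\prod_{i=1}^{j}\frac{r_i}{r_{i-1}}\le\prod_{i=1}^{j}e^{-b_i/L}=e^{-g(S_j)/L},$$

which is (5). The algorithm stops only when $g(S_k)\ge\theta$ or $S_k=V\supseteq S^*$, so the value bound in (4) follows. ∎

**Remark.** The proof in [10] bounds $g(S^*\mid S_i)$ by $g(S^*)/(1-\gamma)$. A bound of that kind does need the side condition. For $g(S)=|S|^2$, an element of cost $1$ has marginal cost $2|A|+1$ on a set $A$ that does not contain it. Inequality (6) has no such restriction, and nothing is lost by using it, because the theorem is stated in terms of $\theta$.

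The overflow statement is now a special case.

*Proof of Theorem 1.1.* Take $j=k$ in (5). ∎

Taking a step with $g(S_j)<\theta$ instead gives Corollary 3.2 of [10]. Their Corollary 3.3 follows from the same argument.

**Corollary 3.2 (Element-wise Curvature).** *Suppose $\gamma'<1$ and greedy selection is allowed to continue past the budget. If $g(S_j)=\beta\theta$, then $f(S_j)\ge(1-e^{-\beta(1-\gamma')})f(S^*)$.*

*Proof.* For any set $S$, adding the elements of $S^*$ one at a time gives $(1-\gamma')\,g(S^*\mid S)\le\sum_{u\in S^*}g(u)\le g(S^*)\le\theta$. So (7) holds at every step with $L=\theta/(1-\gamma')$, and we multiply as before. ∎

Tightness is studied in [10, Theorem 3.4] for a run that stops before violating the budget. The next example applies to the set that Algorithm 1 returns. With $c=1$, it shows that the value bound in (4) cannot be improved. Its objective follows the extremal examples of [4] and [3].

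**Theorem 3.3 (Tightness).** *Let $\gamma\in[0,1)$, $c\in(0,1]$ and $\varepsilon>0$. There is an instance with curvatures $\gamma$ and $c$ on which Algorithm 1, with suitable tie-breaking, returns a set of value at most*

$$\Bigl(\frac{1-e^{-c(1-\gamma)}}{c}+\varepsilon\Bigr)f(S^*).$$

*Proof.* Let $\kappa=1/(1-\gamma)$ and $\theta=n$. The ground set is the disjoint union of an $n$-element set $O$ and $W=\{v_1,\dots,v_n\}$. Give $v_j$ the weight $w_j$, where

$$w_1=\frac1n,\qquad w_{j+1}=\frac{1-c(w_1+\dots+w_j)}{\kappa n}.$$

Then $1/n=w_1\ge\dots\ge w_n>0$. Let $w(S)\le1$ denote the total weight of $S\cap W$.

*The objective.* Set $f(S)=w(S)+\frac{|S\cap O|}{n}\bigl(1-c\,w(S)\bigr)$. For $v_j\notin S$ and $o\in O\setminus S$,

$$f(v_j\mid S)=w_j\Bigl(1-\frac{c\,|S\cap O|}{n}\Bigr),\qquad f(o\mid S)=\frac{1-c\,w(S)}{n}.$$

These marginals are non-increasing in $S$. Each is at least $1-c$ times its value at $\varnothing$, with equality for $f(v_1\mid O)$. So $f$ is monotone and submodular with curvature $c$.

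*The cost.* Let $g(S)$ be $|S|$ plus a charge of $\kappa-1$ for each pair $\{v_1,o\}\subseteq S$ with $o\in O$. This function is monotone and supermodular. Suppose $g(S)\le g(T)$. At most $\max\{|S|,|T|\}\le g(T)$ charged pairs join $S$ to $T\setminus S$, so $g(T\mid S)\le\kappa\,g(T)$. Equality holds for $S=\{v_1\}$ and $T=\{o\}$. So $g$ has curvature $\gamma$.

*The run.* Initially $v_1$ has the maximum ratio, $1/n$. Once $v_1,\dots,v_j$ are chosen, with $1\le j<n$, each element of $O$ has ratio $w_{j+1}$ and each remaining $v_l$ has ratio $w_l\le w_{j+1}$. The algorithm may therefore take $v_1,\dots,v_n$ in order, and it then stops with $g(W)=\theta$. The set $O$ is feasible with $f(O)=1$, whereas

$$1-c\,f(W)=\Bigl(1-\frac cn\Bigr)\Bigl(1-\frac{c}{\kappa n}\Bigr)^{n-1}\longrightarrow e^{-c(1-\gamma)}\qquad(n\to\infty).$$

Taking $n$ large proves the claim. ∎

### 3.3 Impact of the Curvature of $f$

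Inequality (6) also yields a guarantee that matches Theorem 3.3 for every $c$.

**Theorem 3.4 (Tight Guarantee with Both Curvatures).** *If $f$ has curvature at most $c\in(0,1]$, then*

$$f(S_k)\ge\frac{1-e^{-c(1-\gamma)}}{c}\,f(S^*).$$

*Proof idea.* A step outside $S^*$ lowers the marginal value of $S^*$ by at most $c$ times its own gain. We move the steps inside $S^*$ to the end of the run and count them at the last greedy ratio. The product argument then applies to the rearranged run. Appendix A gives the complete proof.

For $0<c<1$, this is strictly better than the factor in [10, Theorem 3.5], since

$$1-\bigl(1-(1-c)(1-\gamma)\bigr)^{\frac1{1-c}}=\int_0^{1-\gamma}\bigl(1-(1-c)x\bigr)^{\frac{c}{1-c}}\,dx<\int_0^{1-\gamma}e^{-cx}\,dx.$$

For modular $f$, letting $c\to0$ gives the factor $1-\gamma$, as in [10].

## 4 Conclusions and Remarks

The bicriteria theorem depends on the curvature of $g$ only through (6), and (6) follows from the symmetry of $g(A\cup B)$ in $A$ and $B$. With this inequality, the classical product argument covers the entire run, and the cost of the optimal set plays no role.

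The proof works for any $L>0$ that bounds $g(B\mid A)$ over feasible $A$ and $B$. It then gives value at least $(1-e^{-\theta/L})f(S^*)$ at cost at most $\theta+L$. For additive costs, $L=\theta$ recovers the familiar factor $1-1/e$ at twice the budget. For $g(S)=|S|^2$, $L=3\theta$ gives $1-e^{-1/3}$ at four times the budget. We have not revisited the bound beyond overflow or the dual reduction in [10, Theorems 3.6 and 3.7].

## A Complete Proof of Theorem 3.4

This appendix is not used in Section 3.2. Write $f^*=f(S^*)$, $L=\theta/(1-\gamma)$ and $\phi=(1-e^{-c(1-\gamma)})/c$. Since $\phi\le1$, we may assume $f(S_k)<f^*$. Then $S_k\ne V$, so $g(S_k)\ge\theta>g(S_{k-1})$ and $b_k>0$.

Let $\lambda=a_k/b_k$. For $j\le k$, submodularity, (3) and supermodularity give, in turn,

$$b_ja_k\le b_j\,f(v_k\mid S_{j-1})\le a_j\,g(v_k\mid S_{j-1})\le a_jb_k.$$

Thus $a_j\ge\lambda b_j$. Split the steps into $I=\{j:v_j\in S^*\}$ and $J=\{j:v_j\notin S^*\}$, and put

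$$E=\sum_{j\in I}(a_j-\lambda b_j).$$

Every term of $E$ is nonnegative.

**Bounding one step.** Fix a step $i$ with $b_i>0$. Let $\rho=a_i/b_i\ge\lambda$, $S=S_{i-1}$ and $D=S\setminus S^*$.

Add the elements of $D$ to $S^*$ one at a time. Each $v_j$ gains at least $(1-c)f(v_j)\ge(1-c)a_j$. Subtracting $f(S)=\sum_{j<i}a_j$ gives

$$f(S^*\mid S)\ge f^*-\sum_{j\in I,\,j<i}a_j-c\sum_{j\in J,\,j<i}a_j.$$

Next add the elements of $S\cap S^*$ to $D$ in greedy order. Each $v_j$ is added to a superset of $S_{j-1}$, so it costs at least $b_j$. Since $D$ is feasible, (6) gives

$$g(S^*\mid S)=g(S^*\mid D)-g(S\mid D)\le L-\sum_{j\in I,\,j<i}b_j.$$

By (7), $f(S^*\mid S)\le\rho\,g(S^*\mid S)$. Also $\sum_{j\in I,\,j<i}(a_j-\rho b_j)\le E$. Combining these four inequalities, we obtain a counterpart of the basic inequality of [4]:

$$f^*-E-c\sum_{j\in J,\,j<i}a_j\le\frac{a_i}{b_i}\,L. \tag{8}$$

**Rearranging the run.** List the gain–cost pairs $(a_j,b_j)$ for $j\in J$ in order. Append the pair $(\lambda t,t)$, where $t=\sum_{j\in I}b_j$. The listed gains sum to $f(S_k)-E$, and the listed costs sum to $g(S_k)$.

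Let $R(x)=f^*-E-cx$. For $0\le x\le f(S_k)-E$ we have $R(x)\ge f^*-f(S_k)>0$.

If $(a,b)$ is a listed pair and $x$ is the total gain listed before it, then $b\,R(x)\le aL$. This is trivial when $b=0$. Otherwise, for a pair from $J$ it is (8). For the appended pair it follows from (8) with $i=k$, because then $x\ge\sum_{j\in J,\,j<k}a_j$.

**Multiplying.** Each listed pair therefore satisfies

$$R(x+a)=R(x)-ca\le(1-cb/L)\,R(x)\le e^{-cb/L}R(x).$$

Multiplying along the list and using $g(S_k)\ge\theta$ gives $R\bigl(f(S_k)-E\bigr)\le e^{-c(1-\gamma)}R(0)$. This rearranges to $f(S_k)-E\ge\phi\,(f^*-E)$. Hence

$$f(S_k)\ge\phi f^*+(1-\phi)E\ge\phi f^*. \qquad∎$$
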